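\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\capa}{cap}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\title{Exact Asymptotics for Testing Against Independence\\on General Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known joint distribution is tested against the class of all product distributions, with a type~II error of at most $e^{-nr}$ over the whole class.
For finite alphabets, Lapidoth and Pfister found the exponent of the least type~I error.
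Here that error is determined up to a factor $1+o(1)$, and the alphabets may be infinite, so the alternative is nonparametric.
Not knowing the marginals is shown to cost only a constant factor, given by an explicit product over the eigenvalues of a covariance operator.
The optimum is attained by a permutation test whose level depends on the empirical marginals.
The formula requires a bounded nonlattice log-density and a spectral condition.
That condition is shown to be necessary, to hold at all rates above a critical rate, and to hold at all rates if the cross-ratios of the density are at most $e^4$.
The achievable exponent pairs are characterized without any of these assumptions.
\end{abstract}

\section{Introduction}

Let $\set X$ and $\set Y$ be measurable spaces with countably generated $\sigma$-fields, such as finite sets or Euclidean spaces, and let $P$ be a distribution on $\set X\times\set Y$.
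We observe $n$ IID pairs $(X_k,Y_k)$ and must decide which of the following is true:
\begin{itemize}
\item[0)] Their distribution is $P$.
\item[1)] Their distribution is a product $Q_X\times Q_Y$ whose factors are completely unknown.
\end{itemize}
A test $T_n$, possibly randomized, outputs $0$ or $1$.
We study
\begin{equation}
\err_n(r)\triangleq\inf\bigl\{P^n[T_n=1]: Q^n[T_n=0]\le e^{-nr}\text{ for every product distribution }Q\bigr\}.\label{eq:err}
\end{equation}
With $D$ denoting relative entropy in nats, put $I(R)\triangleq D(R\|R_X\times R_Y)$ and
\begin{equation}
\Ex=\Ex(r)\triangleq\inf\{D(R\|P): I(R)\le r\}.\label{eq:exponent}
\end{equation}
For finite alphabets, Lapidoth and Pfister \cite[Theorem~1 and Corollary~2]{LP} showed that $\Ex(\cdot)$ is the boundary of the region of achievable error exponents.
Their estimates carry a factor $(n+1)^{|\set X||\set Y|}$.
We find the true prefactor, including its constant, and we do not require the alphabets to be finite.

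Except in Theorem~\ref{thm:pairs} and Lemma~\ref{lma:quantize}, we assume that
\begin{equation}
p\triangleq\frac{dP}{d(P_X\times P_Y)}\text{ exists},\qquad \log p\text{ is bounded},\qquad 0<r<I(P).\label{eq:assume}
\end{equation}
On finite alphabets, the first two conditions hold for every positive PMF.
We call $P$ \emph{nonlattice} if there is no real $\tau\ne0$ for which $e^{i\tau\log p}$ is almost everywhere a function of $x$ times a function of $y$.
This holds for every continuous positive nonproduct density on a product of cubes.
It also holds for almost every PMF on alphabets larger than $2\times2$, but for no PMF of size $2\times 2$.

A \emph{minimizer} is a distribution $R$ that attains \eqref{eq:exponent}.
Given a minimizer, we write
\[
Q\triangleq R_X\times R_Y,\qquad K\triangleq\frac{dR}{dQ},\qquad L\triangleq\log K-r,\qquad V\triangleq\E_R[L^2].
\]
By Lemma~\ref{lma:minimizers} below, there is a number $s>0$, the \emph{multiplier} of $R$, such that
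\begin{equation}
\log\frac{dP}{dR}=sL-\Ex.\label{eq:tilt}
\end{equation}
Let $\set H\subset L^2(Q)$ be the space of mean-zero functions of the form $f(x)+g(y)$.
Define a self-adjoint operator $\Lambda$ on $\set H$ by
\[
\langle h,\Lambda h\rangle\triangleq\E_R[h^2]-\frac{(\E_R[hL])^2}{V}.
\]
Its eigenvalues $\lambda_j$ lie in $(0,2)$ and satisfy $\sum_j(\lambda_j-1)^2<\infty$.
We call $R$ \emph{regular} if $\lambda_j<1+1/s$ for all $j$, and we call $r$ regular if all its minimizers are.
For a regular minimizer, put
\begin{equation}
\Gamma\triangleq\prod_{j:\,\lambda_j>1}\bigl[\lambda_j^{s}\,(1+s-s\lambda_j)\bigr]^{-1/2}.\label{eq:gamma}
\end{equation}
Each factor exceeds one and is $1+O((\lambda_j-1)^2)$, so the product converges.

The following theorem is our main result.

\begin{Theorem}
\label{thm:main}
Assume \eqref{eq:assume}.
\begin{itemize}
\item[a)] If $r$ is regular, then there are finitely many minimizers, and, with $s_*$ the smallest of their multipliers,
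\[
\err_n(r)=\Theta\bigl(n^{-(1+s_*)/2}\,e^{-n\Ex(r)}\bigr).
\]
\item[b)] If $r$ is regular and $P$ is nonlattice, then
\begin{equation}
\err_n(r)=(1+o(1))\;e^{-n\Ex(r)}\sum_{R}\frac{\Gamma}{s\,(2\pi nV)^{(1+s)/2}},\label{eq:main}
\end{equation}
where the sum is over the minimizers, each with its own $s$, $V$, and $\Gamma$.
\item[c)] If $P$ is nonlattice and some minimizer with multiplier $s$ is not regular, then $n^{(1+s)/2}e^{n\Ex(r)}\err_n(r)\to\infty$.
\end{itemize}
The same statements hold if only deterministic tests are allowed.
\end{Theorem}

Without the factor $\Gamma$, a term of \eqref{eq:main} is the classical asymptotic error for testing $P$ against the single known distribution $Q$.
Thus $\Gamma$ is the entire cost of not knowing the marginals, even when they range over an infinite-dimensional set.

The next theorem gives conditions for regularity that can be checked without finding the minimizers.
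It also gives a bound that holds for every $n$ and has no polynomial factor.
Let $1=\rho_0>\rho_1\ge\rho_2\ge\cdots$ be the singular values of $K$, viewed as an integral operator from $L^2(Q_Y)$ to $L^2(Q_X)$.

\begin{Theorem}
\label{thm:regular}
Assume \eqref{eq:assume}.
\begin{itemize}
\item[a)] The function $D(\cdot\|P)+I(\cdot)$ is minimized by a unique distribution, whose mutual information $r_{\mathrm c}$ is less than $I(P)$.
If $r\ge r_{\mathrm c}$, then \eqref{eq:exponent} has exactly one minimizer. It is regular, $s\le1$, and
\begin{equation}
\err_n(r)\le e^{-n\Ex(r)}\prod_{j\ge1}(1-\rho_j^2)^{-s}\qquad\text{for all }n\ge1.\label{eq:finite}
\end{equation}
\item[b)] If $p(x,y)\,p(x',y')\le e^4\,p(x,y')\,p(x',y)$ for all $x,x',y,y'$, then every $r\in(0,I(P))$ is regular.
\end{itemize}
\end{Theorem}

At the level of exponents, no assumption on $P$ is needed.
As in \cite{LP}, call a pair of reals $(\Ex_{\mathsf P},\Ex_{\mathsf Q})$ achievable if some sequence of tests satisfies
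\[
\liminf_{n\to\infty}-\frac1n\log P^n[T_n=1]>\Ex_{\mathsf P},\qquad
\liminf_{n\to\infty}\,\inf_{Q_X,Q_Y}-\frac1n\log (Q_X\times Q_Y)^n[T_n=0]>\Ex_{\mathsf Q}.
\]
A compactness argument extends \cite[Theorem~1]{LP} to our setting.

\begin{Theorem}
\label{thm:pairs}
For every $P$, the pair $(\Ex_{\mathsf P},\Ex_{\mathsf Q})$ is achievable exactly when no distribution $R$ satisfies both $D(R\|P)\le\Ex_{\mathsf P}$ and $I(R)\le\Ex_{\mathsf Q}$.
\end{Theorem}

We do not determine the constant for lattice $P$, nor the order of the prefactor at irregular rates or for unbounded $\log p$.

Section~\ref{sec:prelim} collects facts about minimizers and permanents, and Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:perm} analyzes permutation tests.
Section~\ref{sec:proofs} proves the converse bounds and the three theorems.
Section~\ref{sec:example} evaluates \eqref{eq:main} for a distribution on the torus.
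Three technical proofs are deferred to the Appendix.

\section{Preliminaries}
\label{sec:prelim}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.
For bounded functions we use versions that are bounded everywhere.
A function of the form $f(x)+g(y)$ is called \emph{additive}.
A \emph{grid} $\set G$ is the product of a finite partition of $\set X$ and a finite partition of $\set Y$, and $R^{\set G}$ is the PMF that $R$ induces on its cells.

We give distributions the topology of setwise convergence.
By the Dunford--Pettis theorem, the sublevel sets of $D(\cdot\|P)$ are compact and sequentially compact.
The continuous functions $R\mapsto I(R^{\set G})$ increase under refinement of $\set G$, and their supremum is $I(R)$ \cite{Pinsker}.
In particular, $I$ is lower semicontinuous.
We also use the chain rule
\begin{equation}
D(R\|Q_X\times Q_Y)=I(R)+D(R_X\|Q_X)+D(R_Y\|Q_Y).\label{eq:chain}
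\end{equation}

\begin{Lemma}
\label{lma:quantize}
Let $\set F$ be a closed set of distributions, none of which satisfies both $D(R\|P)\le a$ and $I(R)\le b$.
Then there is a $c>0$ such that, for every sufficiently fine grid $\set G$, no $R\in\set F$ satisfies both $D(R\|P)\le a+c$ and $I(R^{\set G})\le b+c$.
\end{Lemma}

\begin{proof}
The sets $\{R\in\set F: D(R\|P)\le a+c,\ I(R^{\set G})\le b+c\}$ are compact.
They decrease as $c$ decreases and $\set G$ is refined, and their intersection is empty.
Hence one of them is empty.
\end{proof}

To apply this lemma to types, note that every PMF on the cells that is absolutely continuous with respect to $P^{\set G}$ equals $R^{\set G}$ for some $R$ with $D(R\|P)=D(R^{\set G}\|P^{\set G})$: take $dR/dP$ constant on each cell.

\begin{Lemma}
\label{lma:minimizers}
The minimizers form a nonempty compact set, and distinct minimizers have distinct pairs of marginals.
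Every minimizer satisfies $I(R)=r$ and \eqref{eq:tilt} for some $s>0$.
With $\alpha\triangleq1/(1+s)$, $q_X\triangleq dQ_X/dP_X$, and $q_Y\triangleq dQ_Y/dP_Y$,
\begin{equation}
K\propto\Bigl(\frac{p}{q_Xq_Y}\Bigr)^{\alpha}.\label{eq:K}
\end{equation}
The function $L$ is bounded and not additive.
The operator $\Lambda-\Id$ is Hilbert--Schmidt, $0<\lambda_j\le1+\rho_1<2$, and the eigenfunctions with $\lambda_j\ne1$ are bounded.
\end{Lemma}

\begin{proof}
Existence and compactness follow from the facts above.
When the marginals are fixed, the constraint in \eqref{eq:exponent} is convex and the objective is strictly convex, so the marginals determine the minimizer.

By \eqref{eq:chain}, $R$ also minimizes $D(\cdot\|P)$ subject to $D(\cdot\|Q)\le r$.
In this convex program, $Q$ is strictly feasible and $D(Q\|P)<\infty$.
Hence $R$ minimizes $D(\cdot\|P)+sD(\cdot\|Q)$ for some $s\ge0$.
Since $R\ne P$, we have $s>0$, and therefore $I(R)=D(R\|Q)=r$.
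By the Gibbs variational principle, the density of $R$ with respect to $P_X\times P_Y$ is proportional to $p^\alpha(q_Xq_Y)^{1-\alpha}$.

Suppose that $P_X[q_X=0]>0$, and let $S\triangleq P_X(\cdot\,|\,q_X=0)\times Q_Y$.
The mixture $(1-\epsilon)R+\epsilon S$ has mutual information $(1-\epsilon)r$, and its divergence from $P$ is $\Ex+\epsilon\log\epsilon+O(\epsilon)$.
This contradicts minimality, so $q_X>0$ almost everywhere.
Taking the marginal of $R$ now gives $q_X^\alpha\propto\int p^\alpha q_Y^{1-\alpha}\,dP_Y$, so $\log q_X$ is bounded.
The same holds for $q_Y$.
This proves \eqref{eq:K}, the boundedness of $L$, and \eqref{eq:tilt}, in which the constant is found by averaging under $R$.
An additive $L$ would make $R$ a product, contrary to $r>0$.

Define $\Sigma$ on $\set H$ by $\langle h,\Sigma h\rangle\triangleq\E_R[h^2]$.
For mean-zero $f$ and $g$,
\[
(\Sigma-\Id)(f+g)=\int K(x,y)g(y)\,dQ_Y(y)+\int K(x,y)f(x)\,dQ_X(x).
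\]
The nonzero eigenvalues of $\Sigma-\Id$ are thus the nonzero numbers among $\pm\rho_j$, $j\ge1$.
The nonnegative kernel $K-\inf K$ has all row and column means equal to $1-\inf K$, so $\rho_1\le1-\inf K<1$.
We obtain $\Lambda$ from $\Sigma$ by subtracting a positive multiple of the projection onto the bounded function $\E_R[L|X]+\E_R[L|Y]$.
Hence $\Lambda\le\Sigma$, and $\Lambda-\Id$ is Hilbert--Schmidt and maps $\set H$ to bounded functions.
Finally, $\langle h,\Lambda h\rangle=\min_t\E_R[(h-tL)^2]>0$ for $h\ne0$, because $L$ is not additive.
\end{proof}

The remaining lemmas of this section concern permanents and empirical marginals.
Fix a product distribution $Q$.
For a bounded complex kernel $A$ with singular values $\rho_0(A)\ge\rho_1(A)\ge\cdots$, let
\[
Z_n(A)\triangleq\frac1{n!}\sum_\sigma\prod_{k=1}^nA(X_k,Y_{\sigma(k)}),
\]
where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$.
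For likelihood ratios, the next computation goes back to Bai and Hsing \cite{BaiHsing}.

\begin{Lemma}
\label{lma:second}
For $0\le z<\rho_0(A)^{-2}$, we have $\sum_{n\ge0}z^n\,\E_Q|Z_n(A)|^2=\prod_{j\ge0}(1-z\rho_j(A)^2)^{-1}$.
If $\rho_1(A)<\rho_0(A)$, then
\begin{equation}
\E_Q|Z_n(A)|^2\le\rho_0(A)^{2n}\prod_{j\ge1}\Bigl(1-\frac{\rho_j(A)^2}{\rho_0(A)^2}\Bigr)^{-1}.\label{eq:second}
\end{equation}
\end{Lemma}

\begin{proof}
By symmetry, $\E_Q|Z_n(A)|^2$ is the average over $\sigma$ of $\E_Q\prod_kA(X_k,Y_k)\overline{A(X_k,Y_{\sigma(k)})}$.
Each cycle of length $m$ contributes a factor $\operatorname{tr}(A^*A)^m$.
The exponential formula gives the generating function $\exp\sum_{m\ge1}z^m\operatorname{tr}(A^*A)^m/m$, which is the stated product.
Its $n$th coefficient is the sum of all monomials of degree $n$ in the $\rho_j(A)^2$, and this implies \eqref{eq:second}.
\end{proof}

The capacity of a positive $n\times n$ matrix $A$ is
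\[
\capa A\triangleq\inf_{f,g\in\mathbb R^n}\Bigl(\frac1{n^2}\sum_{k,l}A_{kl}\,e^{f_k+g_l}\Bigr)^{n}e^{-\sum_kf_k-\sum_lg_l}.
\]

\begin{Lemma}
\label{lma:permanent}
For every $\kappa\ge1$ there is a $C$ such that $\per A\le C\,n!\,\capa A$ for all $n$ and all positive $n\times n$ matrices whose cross-ratios $A_{kl}A_{k'l'}/(A_{kl'}A_{k'l})$ are at most $\kappa$.
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

Let $\hat P_X$ and $\hat P_Y$ be the empirical marginals, and let $\hat\E$ denote expectation under $\hat P_X\times\hat P_Y$.
Put $\Delta_X\triangleq\hat P_X-Q_X$ and $\Delta_Y\triangleq\hat P_Y-Q_Y$.
For a bounded real kernel $A$,
\begin{equation}
\hat\E A=\E_QA+\ell(A)+\Delta(A),\label{eq:decomp}
\end{equation}
where $\ell(A)$ is the integral of $A$ against $\Delta_X\times Q_Y+Q_X\times\Delta_Y$, and $\Delta(A)$ is its integral against $\Delta_X\times\Delta_Y$.
Define
\[
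W(A)\triangleq\Bigl\|\int A(x,\cdot)\,d\Delta_X(x)\Bigr\|^2_{L^2(Q_Y)}+\Bigl\|\int A(\cdot,y)\,d\Delta_Y(y)\Bigr\|^2_{L^2(Q_X)}+|\Delta(A)|.
\]
Then $\ell(A)^2\le2W(A)$.

\begin{Lemma}
\label{lma:moments}
For all $b,M>0$ there is an $\epsilon>0$ such that $\sup_n\E_Q\,e^{MnW(A)}<\infty$ whenever $|A|\le b$ and $\|A\|_{L^2(Q)}\le\epsilon$.
Consequently, every bounded $A$ satisfies $\sup_n\E_Q\,e^{cnW(A)}<\infty$ for some $c>0$.
\end{Lemma}

\begin{proof}
See the Appendix.
\end{proof}

\section{Related Work}
\label{sec:related}

For two simple hypotheses, the optimal exponents are due to Hoeffding \cite{Hoeffding} and to Csisz\'ar and Longo \cite{CsiszarLongo}, and the prefactor follows from the theorem of Bahadur and Rao \cite{BahadurRao}.

For testing against independence on finite alphabets, Tomamichel and Hayashi \cite{TH} expressed the exponent through a R\'enyi mutual information of order $\alpha\in(\frac12,1)$, which corresponds to $s<1$.
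They also found the second-order behavior near $r=I(P)$.
Lapidoth and Pfister \cite{LP} obtained the exponent at all rates and showed that it need not be convex.
Theorem~\ref{thm:main} does not assume convexity.
Burri \cite{Burri} extended the results of \cite{TH} to finite-dimensional quantum systems.
None of these works identifies the prefactor.

The closest prefactor result known to us is that of Vera-Sig\"uenza and Esposito \cite[Proposition~2]{VSE}.
They obtain the order $n^{-1/(2\alpha)}$, without the constant, for compact convex classes of positive PMFs on a finite alphabet.
The class of product distributions is not convex, and part~c) of Theorem~\ref{thm:main} shows that this order can fail for it.
Refined large-deviation results for tests of finitely many or finite-dimensional hypotheses appear in \cite{Kallenberg,BorovkovMogulskii,HuangMoulin,MoulinJohnstone}.
On infinite alphabets, even the exponent of a composite problem can be worse than that of its hardest simple subproblem \cite{MSW}.

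Several ideas in our proofs have earlier sources.
Lehmann and Stein studied optimal permutation tests in \cite{LS49}.
In \cite{LS48} they found that the least favorable prior on a normal mean is Gaussian or a point mass, depending on which of two variances is larger.
The same dichotomy explains why only the eigenvalues above one enter \eqref{eq:gamma}; it also occurs for e-values \cite{HaoGrunwald}.
The limit law of $Z_n(K)$ was studied by Harchaoui, Liu, and Pal \cite{HLP}, and Lemma~\ref{lma:local} is a local refinement of that kind of result.
For permanents of matrices with bounded entries, Barvinok and Samorodnitsky \cite{BS} give an approximation within a polynomial factor, and McCullagh \cite{McCullagh} gives a determinantal approximation that suggests Lemma~\ref{lma:permanent}.
We prove that lemma by an induction on capacities, in the spirit of Gurvits's proof of the opposite inequality \cite{Gurvits}.
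The splitting into a finite-dimensional part and a small remainder in Lemma~\ref{lma:ui} is familiar from Laplace approximations in Banach spaces \cite{Bolthausen}.

\section{Permutation Tests}
\label{sec:perm}

Fix a minimizer $R$.
A statistic or event is \emph{symmetric} if it is unchanged when the $X_k$ and the $Y_k$ are reordered separately.
A \emph{neighborhood} of $Q$ consists of the pairs of marginals whose values on finitely many given sets are at less than a given distance from those of $Q_X$ and $Q_Y$.
We identify it with the symmetric event that $(\hat P_X,\hat P_Y)$ belongs to it.
Its complement has exponentially small probability under both $Q^n$ and $R^n$.

For a permutation $\sigma$, let
\[
\xi_\sigma\triangleq\sum_{k=1}^nL(X_k,Y_{\sigma(k)})+\tfrac12\log n,
\]
and write $\xi$ when $\sigma$ is the identity.
With $a_n\triangleq n^{-(1+s)/2}e^{-n\Ex}$, equation \eqref{eq:tilt} gives
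\begin{equation}
\frac{dR^n}{dQ^n}=\frac{e^{nr+\xi}}{\sqrt n},\qquad\frac{dP^n}{dQ^n}=a_n\,e^{nr+(1+s)\xi}.\label{eq:lr}
\end{equation}
Let $\nu_n$ be the symmetric random measure on $\mathbb R$ that, for each $\sigma$, puts mass $e^{nr+\xi_\sigma}/n!$ at $\xi_\sigma$.

Let $\gamma>0$ be a symmetric statistic, which we call the \emph{budget}.
Let $t\in[-\infty,\infty)$ be the smallest number with $\int_{(t,\infty)}e^{-x}\,d\nu_n\le\gamma$.
The \emph{permutation test with budget $\gamma$} outputs $0$ exactly when $\xi>t$.
At most a fraction $\gamma e^{-nr}$ of the permutations have $\xi_\sigma>t$, and reordering the $Y_k$ preserves $\tilde Q^n$ for every product distribution $\tilde Q$.
Hence, for every symmetric event $\set N$,
\begin{equation}
\tilde Q^n[T_n=0,\,\set N]\le e^{-nr}\,\E_{\tilde Q}[\gamma\ind_{\set N}].\label{eq:level}
\end{equation}
Averaging \eqref{eq:lr} over the permutations gives
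\begin{equation}
P^n[T_n=1,\,\set N]=a_n\,\E_Q[\Psi_n(\gamma)\ind_{\set N}],\qquad\Psi_n(\gamma)\triangleq\int_{(-\infty,t]}e^{sx}\,d\nu_n.\label{eq:cost}
\end{equation}
The cost $\Psi_n(\gamma)$ is nonincreasing in $\gamma$.
Lemma~\ref{lma:local} will give its limit in probability, and Lemma~\ref{lma:ui} its uniform integrability.

Let $e_1,e_2,\dots$ be an orthonormal basis of $\set H$ with $\Lambda e_j=\lambda_je_j$.
Since $e_j$ is additive, $U_j\triangleq n^{-1/2}\sum_ke_j(X_k,Y_k)$ is symmetric.
Under $Q^n$, the vector $U=(U_1,\dots,U_N)$ is asymptotically standard Gaussian.
We write $\E_0$ for expectation over independent standard Gaussian $u_j$, and we put
\[
\phi_\lambda(u)\triangleq\lambda^{-1/2}e^{(1-1/\lambda)u^2/2},\qquad F_N(u)\triangleq\frac1{\sqrt{2\pi V}}\prod_{j\le N}\phi_{\lambda_j}(u_j).
\]
Thus $\phi_\lambda$ is the density of $\set N(0,\lambda)$ with respect to $\set N(0,1)$.
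We have $\E_0\phi_\lambda=1$ and, for $\lambda<2$, $\E_0\phi_\lambda^2=(1-(\lambda-1)^2)^{-1/2}$.
Hence $\E_0F_N^2$ is bounded in $N$.
If $\set H$ has finite dimension, then $N\to\infty$ means $N=\dim\set H$.

\begin{Lemma}
\label{lma:local}
Let $P$ be nonlattice.
For all $t_0,\eta>0$,
\[
\lim_{N\to\infty}\limsup_{n\to\infty}Q^n\Biggl[\sup_{|t|\le t_0}\biggl(\Bigl|\int_{(t,\infty)}e^{-x}d\nu_n-F_N(U)e^{-t}\Bigr|+\Bigl|\int_{(-\infty,t]}e^{sx}d\nu_n-F_N(U)\frac{e^{st}}s\Bigr|\biggr)>\eta\Biggr]=0.
\]
\end{Lemma}

\begin{proof}
Both integrals are monotone in $t$, and the limit laws of $F_N(U)$ are tight in $N$, so it suffices to treat a fixed $t$.
A truncated decaying exponential lies between two continuous integrable functions that have compactly supported Fourier transforms and are arbitrarily close in $L^1$ \cite{GrahamVaaler}.
It is therefore enough to compare $\int\psi\,d\nu_n$ with $F_N(U)\hat\psi(0)$ for such a function $\psi(x)=\frac1{2\pi}\int\hat\psi(\tau)e^{i\tau x}d\tau$.
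With $K_\tau\triangleq Ke^{i\tau L}$,
\begin{equation}
\int\psi\,d\nu_n=\frac1{2\pi}\int\hat\psi\Bigl(\frac y{\sqrt n}\Bigr)\,e^{iy\log n/(2\sqrt n)}\,Z_n(K_{y/\sqrt n})\,dy.\label{eq:fourier}
\end{equation}

We first bound the norm of the integrand.
Let $h^*$ be the projection of $L$ onto $\set H$ in $L^2(R)$, let $L'\triangleq L-h^*$, and let $v\triangleq\E_R[L'^2]>0$.
The function $h^*$ is bounded, because both $\Sigma h^*=\E_R[L|X]+\E_R[L|Y]$ and $(\Sigma-\Id)h^*$ are.
The kernel $Ke^{i\tau L'}$ has the same singular values as $K_\tau$.
Split it into four blocks according to constants and mean-zero functions.
The constant block is $1-v\tau^2/2+O(|\tau|^3)$.
The off-diagonal blocks have norm $O(\tau^2)$, because $\E_R[L'|X]=\E_R[L'|Y]=0$.
The last block has norm at most $\rho_1+O(|\tau|)$.
Hence $\rho_0(K_\tau)=1-v\tau^2/2+O(|\tau|^3)$.
Since $K_\tau\to K$ in Hilbert--Schmidt norm as $\tau\to0$, \eqref{eq:second} gives
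\begin{equation}
\limsup_{n\to\infty}\E_Q|Z_n(K_{y/\sqrt n})|^2\le m(y)\triangleq e^{-vy^2}\prod_{j\ge1}(1-\rho_j^2)^{-1}.\label{eq:m}
\end{equation}

For $\tau\ne0$ we have $\rho_0(K_\tau)<1$.
Otherwise some unit vectors $f,g$ would satisfy $1\le|\E_Q[K_\tau fg]|\le\E_Q[K|f||g|]\le1$.
This forces $|f|=|g|=1$ and makes $e^{i\tau L}fg$ constant, which by \eqref{eq:K} contradicts the nonlattice assumption.
Using \eqref{eq:second} near $\tau=0$, and the generating function of Lemma~\ref{lma:second} at some $z>1$ elsewhere, we obtain
\begin{equation}
\E_Q|Z_n(K_\tau)|^2\le Ce^{-cn\tau^2}\qquad\text{on the support of }\hat\psi.\label{eq:dominate}
\end{equation}

We next show that functions of $U$ account for almost all of the norm in \eqref{eq:m}.
Let $(U',Y')$ be a centered Gaussian vector with the covariance of $((e_j)_{j\le N},L)$ under $R$.
Let $z_N(y,u)$ be $\E[e^{iyY'}|U'=u]$ times the density of $U'$ with respect to the standard Gaussian law.
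Given $Y'=0$, the covariance of $U'$ is $\operatorname{diag}(\lambda_j)$, so Fourier inversion gives
\begin{equation}
\frac1{2\pi}\int z_N(y,u)\,dy=F_N(u).\label{eq:invert}
\end{equation}
Moreover, $\E_0|z_N(y,\cdot)|^2=e^{-v_Ny^2}\det(\Id-S_N^2)^{-1/2}$.
Here $v_N\downarrow v$ is the conditional variance of $Y'$ given $U'$, and $S_N$ is the compression of $\Sigma-\Id$ to the span of $e_1,\dots,e_N$.
Since $S_N\to\Sigma-\Id$ in Hilbert--Schmidt norm, $\E_0|z_N(y,\cdot)|^2\to m(y)$.

Let $\chi\colon\mathbb R^N\to[0,1]$ be continuous with compact support, and put $\zeta(u)\triangleq\chi(u)z_N(y,u)$.
By the symmetry of $U$ and the central limit theorem under $R$,
\[
\E_Q\bigl[Z_n(K_{y/\sqrt n})\,\overline{\zeta(U)}\bigr]=\E_R\bigl[e^{iy\sum_kL(X_k,Y_k)/\sqrt n}\,\overline{\zeta(U)}\bigr]\longrightarrow\E_0[z_N\overline\zeta].
\]
Expanding the square therefore gives
\[
\limsup_{n\to\infty}\E_Q\bigl|Z_n(K_{y/\sqrt n})-\zeta(U)\bigr|^2\le m(y)-\E_0|z_N|^2+\E_0|(1-\chi)z_N|^2.
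\]
Take square roots and integrate over $y$, using \eqref{eq:dominate} for domination.
By \eqref{eq:fourier} and \eqref{eq:invert}, the limit superior of the $L^2(Q^n)$ distance between $\int\psi\,d\nu_n$ and $\chi(U)F_N(U)\hat\psi(0)$ tends to zero when first $\chi\uparrow1$ and then $N\to\infty$.
Choosing $\chi$ equal to one on a large ball completes the proof.
\end{proof}

Second moments do not control $\Psi_n$ when $s>1$, because it behaves like $F_N^{1+s}$.
We use Lemma~\ref{lma:permanent} instead, together with the following anticoncentration bound.

\begin{Lemma}
\label{lma:spread}
Outside a symmetric event of exponentially small $Q^n$-probability, the following holds for all $|\vartheta|\le1$.
If $\sigma$ is drawn with probability proportional to $e^{(1+\vartheta)\xi_\sigma}$, then $\xi_\sigma$ falls in any given unit interval with probability at most $C/\sqrt n$.
\end{Lemma}

\begin{proof}
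See the Appendix.
\end{proof}

\begin{Lemma}
\label{lma:ui}
If $R$ is regular, then there are a neighborhood $\set N$ of $Q$ and an $\eta>0$ such that, for every constant $\gamma>0$,
\[
\sup_n\E_Q\bigl[\Psi_n(\gamma)^{1+\eta}\ind_{\set N}\bigr]<\infty.
\]
\end{Lemma}

\begin{proof}
Let $\lambda\triangleq\max\{1,\sup_j\lambda_j\}$.
By regularity, $\lambda<1+1/s$, so we can fix $q>1+s$ with $q(1-1/\lambda)<1$.

Take a grid whose cells have positive $Q$-probability; it will be chosen below.
Let $J\triangleq KL$, and let $K_0$ and $J_0$ be the $Q$-averages of $K$ and $J$ over the cells.
On each part $\set A$ of $\set X$, let $\delta_X$ equal $\hat P_X(\set A)/Q_X(\set A)-1$.
Define $\delta_Y$ likewise, and put $\delta\triangleq\delta_X+\delta_Y\in\set H$.
A kernel $A$ that is constant on the cells satisfies $\ell(A)=\E_Q[\delta A]$ and $\Delta(A)=\E_Q[\delta_X\delta_YA]$.
We work on the event $\|\delta\|<\delta_0$, which contains a neighborhood of $Q$.
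Define the following quantities, all linear in $\delta$:
\[
h\triangleq-\Bigl(1-\frac1\lambda\Bigr)\delta,\qquad\vartheta\triangleq-\frac{\E_R[\delta L]}{\lambda V},\qquad w\triangleq h+\vartheta L.
\]
Here and in the rest of this proof, $\E_R$ acts on functions of $(x,y)$ with the sample held fixed.
We have $|\vartheta|\le C\|\delta\|$, and we take $\delta_0\le1$ so small that $|\vartheta|\le\frac12\min\{1,s\}$.

\emph{Step 1: a bound on the cost.}
Apply Lemma~\ref{lma:permanent} to the matrix $(Ke^{\vartheta L})(X_k,Y_l)$, and bound its capacity by taking the two components of $h$ as $f$ and $g$.
This gives
\[
Z_n(Ke^{\vartheta L})\le Ce^{nS},\qquad S\triangleq\hat\E[Ke^w]-1-\hat\E h.
\]
Let $A_n$ be $\sqrt n$ on the exceptional event of Lemma~\ref{lma:spread} and $1$ elsewhere; each moment of $A_n$ is bounded in $n$.
For all $x$,
\[
\nu_n([x,x+1])\le CBe^{-\vartheta x},\qquad B\triangleq A_n\,n^{\vartheta/2}e^{nS}.
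\]
Hence $\int_{(t,\infty)}e^{-x}d\nu_n\le CBe^{-(1+\vartheta)t}$ and $\int_{(-\infty,t]}e^{sx}d\nu_n\le CBe^{(s-\vartheta)t}$ for all $t$.
Choosing $t$ so that the first bound equals $\gamma$ shows that
\begin{equation}
\Psi_n(\gamma)\le C_\gamma\,B^{(1+s)/(1+\vartheta)}.\label{eq:costB}
\end{equation}

\emph{Step 2: expansion of $S$.}
We write $C_0$ for constants that may depend on the grid, but not on $\delta_0$.
We have $|e^w-1-w-w^2/2|\le C_0\|\delta\|^3$, and we apply \eqref{eq:decomp} to $K$, $Kw$, and $Kw^2$.
Since the row and column means of $K$ equal one, $\ell(K)=0$, and so
\[
\hat\E K-1=\Delta(K_0)+\Delta(K-K_0)=\tfrac12\bigl(\E_R[\delta^2]-\|\delta\|^2\bigr)+\Delta(K-K_0).
\]
Next, $\E_Q[Kw]=0$, and the cell average of $Kw$ is $K_0h+\vartheta J_0$.
Thus
\[
\hat\E[Kw]=\E_R[\delta w]+\ell\bigl((K-K_0)h\bigr)+\vartheta\,\ell(J-J_0)+\Delta(Kw).
\]
The row and column means of $K-K_0$ vanish, so the Cauchy--Schwarz inequality gives $|\ell((K-K_0)h)|\le\|h\|\,W(K-K_0)^{1/2}$.

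Write $w=\sum_i\delta_iw_i$, where the $\delta_i$ are the finitely many coordinates of $\delta$ and the $w_i$ are fixed bounded functions.
Let $W_0$ be the sum of $W(A)$ over the kernels $A=Kw_i$ and $A=Kw_iw_j$.
Then
\[
|\Delta(Kw)|+\bigl|\hat\E[Kw^2]-\E_R[w^2]\bigr|\le C_0\|\delta\|W_0+C_0\|\delta\|^2\bigl(W_0^{1/2}+W_0\bigr)\le C_0\delta_0\bigl(\|\delta\|^2+W_0\bigr).
\]
Since $\hat\E h=\langle\delta,h\rangle$, the main terms of $S$ add up to
\[
\tfrac12\E_R[(\delta+w)^2]-\tfrac12\|\delta\|^2-\langle\delta,h\rangle
=\frac{\langle\delta,\Lambda\delta\rangle}{2\lambda^2}+\Bigl(\frac12-\frac1\lambda\Bigr)\|\delta\|^2
\le\frac12\Bigl(1-\frac1\lambda\Bigr)\|\delta\|^2.
\]
Also $\frac12\vartheta\log n\le\frac\epsilon4n\|\delta\|^2+C_\epsilon$ for every $\epsilon>0$.
Altogether,
\begin{equation}
\log\frac B{A_n}\le\frac n2\Bigl(1-\frac1\lambda+\epsilon+C_0\delta_0\Bigr)\|\delta\|^2+C_\epsilon\,n\bigl(W(K-K_0)+W(J-J_0)\bigr)+C_0\delta_0\,nW_0+C_\epsilon,\label{eq:logB}
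\end{equation}
where $C_\epsilon$ does not depend on the grid.

\emph{Step 3: integration.}
Under $Q^n$, the finite-dimensional vector $\delta$ is the mean of $n$ bounded centered IID vectors with identity covariance.
Let $\beta<\beta'<1$.
Bernstein's inequality, applied in each direction of a fine finite net of the unit sphere, gives $Q^n[\|\delta\|>x]\le C_0e^{-\beta'nx^2/2}$ for all $x\le\delta_0$, provided that $\delta_0$ is small.
Hence $\E_Q[e^{\beta n\|\delta\|^2/2}\ind_{\{\|\delta\|<\delta_0\}}]$ is bounded in $n$.

Choose $\epsilon>0$ and $q'>q$ with $q'(1-1/\lambda+2\epsilon)<1$.
Apply H\"older's inequality to $B^q$, with exponent $q'/q$ for the first term of \eqref{eq:logB} and a fixed finite exponent for $A_n$ and for each of the three $W$-terms.
Next choose the grid so fine that $K-K_0$ and $J-J_0$ are small enough in $L^2(Q)$ for Lemma~\ref{lma:moments}.
This is possible by martingale convergence, and these kernels are bounded independently of the grid.
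Finally choose $\delta_0$ small enough for the first term and, again by Lemma~\ref{lma:moments}, for the term with $W_0$.
Then $\E_Q[B^q\ind_{\{\|\delta\|<\delta_0\}}]$ is bounded in $n$.
For small $\eta$ and $\delta_0$ we have $(1+\eta)(1+s)/(1+\vartheta)\le q$, so the lemma follows from \eqref{eq:costB}.
\end{proof}

\section{The Optimal Error Probability}
\label{sec:proofs}

We first prove a converse that is localized near one minimizer, and then the three theorems.

\begin{Lemma}
\label{lma:converse}
Let $R$ be a minimizer, let $\set N$ be a neighborhood of $Q$, and let the tests $T_n$ satisfy the constraint in \eqref{eq:err}.
Then
\[
\liminf_{n\to\infty}\,a_n^{-1}P^n[T_n=1,\,\set N]>0.
\]
If $P$ is nonlattice, then this limit inferior is at least $\Gamma s^{-1}(2\pi V)^{-(1+s)/2}$ when $R$ is regular, and it is infinite otherwise.
\end{Lemma}

\begin{proof}
By the Berry--Esseen theorem, there is a constant $b$ with $R^n[-b<\xi\le-1,\,\set N]\ge n^{-1/2}$ for large $n$.
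By \eqref{eq:lr}, $R^n[\xi\le-1,\,T_n=0]\le e^{-1}n^{-1/2}$.
Using \eqref{eq:lr} again, we get $P^n[T_n=1,\,\set N]\ge(1-e^{-1})e^{-sb}a_n$.

Now let $P$ be nonlattice.
Take a finite set $\set J$ of indices with $\lambda_j>1$, and numbers $\omega_j\ge1$ for $j\in\set J$.
Let $Q_\theta$ have $Q$-density proportional to $\exp(n^{-1/2}\sum_{j\in\set J}\theta_je_j)$.
It is a product distribution because the $e_j$ are additive.
Moreover, $dQ_\theta^n/dQ^n=\exp(\sum_j\theta_jU_j-|\theta|^2/2+o(1))$, uniformly for bounded $\theta$.
Average over independent centered Gaussian $\theta_j$ of variance $\omega_j-1$, and call the resulting likelihood ratio $M_n(U)$.
Uniformly on compact sets,
\[
M_n(u)\ge(1-o(1))\,M(u),\qquad M(u)\triangleq\prod_{j\in\set J}\phi_{\omega_j}(u_j).
\]
The constraint implies $e^{nr}\E_Q[M_n\ind_{\{T_n=0\}}]\le1$.
By \eqref{eq:lr} and averaging over permutations, for every $\mu>0$,
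\begin{equation}
a_n^{-1}P^n[T_n=1,\,\set N]+\mu\ge\E_Q\Bigl[\ind_{\set N}\int\min\{e^{sx},\,\mu M_ne^{-x}\}\,d\nu_n\Bigr].\label{eq:dual}
\end{equation}
For $b>0$, the Lebesgue integral of $\min\{e^{sx},be^{-x}\}$ is $b^{1-\alpha}/(1-\alpha)$.
Restrict $(U_j)_{j\in\set J}$ to a compact set and truncate the inner integral in \eqref{eq:dual} at a large constant.
Then apply Lemma~\ref{lma:local} and the central limit theorem.
The two restrictions can be removed afterwards, because $F_N$ is a function of $(u_j)_{j\in\set J}$ times an independent factor of mean one whose second moment is bounded in $N$.
It follows that the limit inferior of the right side of \eqref{eq:dual} is at least $\mu^{1-\alpha}\Omega/(1-\alpha)$, where
\[
\Omega\triangleq\frac1{\sqrt{2\pi V}}\prod_{j\in\set J}\E_0\bigl[\phi_{\lambda_j}\phi_{\omega_j}^{1-\alpha}\bigr].
\]
Taking $\mu=\Omega^{1+s}$, or any $\mu$ if $\Omega=\infty$, gives $\liminf a_n^{-1}P^n[T_n=1,\,\set N]\ge\Omega^{1+s}/s$.

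It remains to choose the $\omega_j$.
A Gaussian integration gives
\[
\E_0\bigl[\phi_\lambda\phi_\omega^{1-\alpha}\bigr]=\omega^{-(1-\alpha)/2}\bigl[1-(1-\alpha)\lambda(1-1/\omega)\bigr]^{-1/2},
\]
with the value $\infty$ if the bracket is not positive.
If $1<\lambda<1+1/s$, take $\omega=\lambda/(1+s-s\lambda)>1$.
The $(1+s)$th power of the expectation is then $[\lambda^s(1+s-s\lambda)]^{-1/2}$, and enlarging $\set J$ proves the claim for regular $R$.
If $\lambda\ge1+1/s$, then the expectation is at least $\omega^{\alpha/2}$, and we let $\omega\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~c) is contained in Lemma~\ref{lma:converse}.
Assume from now on that $r$ is regular.

\emph{Finiteness.}
Let $R$ be a minimizer, and let $\set N$ be as in Lemma~\ref{lma:ui}.
Suppose that another minimizer $R'$ has its marginals in $\set N$.
These marginals have a neighborhood $\set N'\subset\set N$ of exponentially small $Q^n$-probability.
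Consider the permutation test for $R$ with budget $1$, which satisfies the constraint by \eqref{eq:level}.
By \eqref{eq:cost}, Lemma~\ref{lma:ui}, and H\"older's inequality, it has $P^n[T_n=1,\,\set N']\le e^{-n(\Ex+c)}$ for large $n$.
This contradicts Lemma~\ref{lma:converse} for $R'$.
Thus the compact set of minimizers is discrete, and it has a finite number $m$ of elements.

Shrink the neighborhoods $\set N_R$ from Lemma~\ref{lma:ui} so that, on some common grid, they are at positive distance from each other.
Summing Lemma~\ref{lma:converse} over these disjoint events gives the lower bounds in a) and b).

\emph{The test away from the minimizers.}
Apply Lemma~\ref{lma:quantize}, with $a=\Ex$ and $b=r$, to the set of distributions whose marginals lie in no $\set N_R$.
Take the grid fine enough to determine the events $\set N_R$.
When none of these events occurs, output $0$ exactly when the type of the quantized sample has mutual information above $r+c$.
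By the method of types and \eqref{eq:chain}, this contributes at most $n^{O(1)}e^{-n(r+c)}$ to the type~II error, uniformly over the alternative.
It contributes at most $n^{O(1)}e^{-n(\Ex+c)}$ to the type~I error.

\emph{Upper bound in a).}
On $\set N_R$, use the permutation test for $R$ with budget $1/(m+1)$.
By \eqref{eq:level}, the constraint holds for large $n$.
By \eqref{eq:cost} and Lemma~\ref{lma:ui}, the event $\set N_R$ contributes $O(a_n)$ to the type~I error.

\emph{Upper bound in b).}
Fix $\eta>0$ and $N$.
For each minimizer, let
\[
G(u)\triangleq\prod_{j\le N:\,\lambda_j<1}\phi_{\lambda_j}(u_j).
\]
This function is bounded and Lipschitz.
It satisfies $\E_0G(z+u)\le1$ for every shift $z$, because $\E_0\phi_\lambda(z+u)=e^{-(1-\lambda)z^2/2}$.
Let $\set C$ be the event that the covariance matrix of the bounded functions $(e_j)_{j\le N,\,\lambda_j<1}$ under $\hat P_X\times\hat P_Y$ is within $n^{-1/4}$ of the identity.
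On $\set N_R$, use the permutation test with budget
\begin{equation}
\gamma\triangleq\frac{\eta+G(U)\ind_{\set C}}{1+(m+1)\eta}.\label{eq:budget}
\end{equation}

To check the constraint, let $\tilde Q$ be any product distribution, possibly depending on $n$.
If the covariance matrix of these $e_j$ under $\tilde Q$ is farther than $2n^{-1/4}$ from the identity, then $\tilde Q^n[\set C]=o(1)$ by Chebyshev's inequality.
Otherwise the relevant coordinates of $U-\E_{\tilde Q}U$ are asymptotically standard Gaussian, so $\E_{\tilde Q}G(U)\le1+o(1)$.
Because the sets $\set N_R$ are separated, all but at most one of them have $\tilde Q^n$-probability $o(1)$.
By \eqref{eq:level}, the total type~II error is therefore at most
\[
e^{-nr}\,\frac{m\eta+1+o(1)}{1+(m+1)\eta},
\]
uniformly in $\tilde Q$.
This is below $e^{-nr}$ for large $n$.

For the type~I error, note that $Q^n[\set C]\to1$, that $\gamma$ is bounded below by a constant $\gamma_0>0$ independent of $N$, and that the limit laws of $F_N(U)$ and $\gamma$ are tight in $N$.
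Apply Lemma~\ref{lma:local} at the threshold given by $e^t=(F_N(U)+\epsilon)/\gamma$, where $\epsilon>0$ is small.
It shows that the positive part of
\[
\Psi_n(\gamma)-s^{-1}F_N(U)^{1+s}\gamma^{-s}
\]
tends to zero in probability when first $n$ and then $N$ tends to infinity.
Since $\Psi_n(\gamma)\le\Psi_n(\gamma_0)$, Lemma~\ref{lma:ui} makes $\Psi_n(\gamma)\ind_{\set N_R}$ uniformly integrable in $n$ and $N$.
Truncating and using the central limit theorem, we obtain
\[
\limsup_{N\to\infty}\limsup_{n\to\infty}\E_Q[\Psi_n(\gamma)\ind_{\set N_R}]\le\frac{(1+(m+1)\eta)^s}{s}\,\sup_N\E_0\bigl[F_N^{1+s}G^{-s}\bigr].
\]
In the last expectation, a coordinate with $\lambda_j\le1$ contributes a factor one.
A coordinate with $\lambda_j>1$ contributes $\E_0\phi_{\lambda_j}^{1+s}=[\lambda_j^s(1+s-s\lambda_j)]^{-1/2}$.
The supremum thus equals $(2\pi V)^{-(1+s)/2}\Gamma$.
Letting $\eta\to0$ and using \eqref{eq:cost} proves \eqref{eq:main}.
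All the tests constructed here are deterministic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
a) For $0<s\le1$, let $R=R_s$ minimize $D(\cdot\|P)+sI(\cdot)$; it exists by compactness.
By \eqref{eq:chain}, it also minimizes $D(\cdot\|P)+sD(\cdot\|Q)$, so the proof of Lemma~\ref{lma:minimizers} gives \eqref{eq:K} with this $s$.
Since $P$ is not a product, $R_s$ is neither a product nor equal to $P$.
Hence $0<I(R_s)<I(P)$, and $R_s$ is a minimizer for $r=I(R_s)$ with multiplier $s$.
For every $R'$ with $D(R'\|P)<\infty$, \eqref{eq:tilt} and \eqref{eq:chain} give
\[
D(R'\|P)+sI(R')=\Ex+sr+(1+s)D(R'\|R)-sD(R'_X\|R_X)-sD(R'_Y\|R_Y).
\]
Each marginal divergence is at most $D(R'\|R)$.
Equality for both would make $dR'/dR$ a function of $x$ alone and of $y$ alone, and hence constant.
As $s\le1$, it follows that $R_s$ is the only minimizer of $D(\cdot\|P)+sI(\cdot)$ and the only minimizer of \eqref{eq:exponent}.
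It is regular because $\lambda_j<2\le1+1/s$.

If $s_k\to s>0$, then every limit point of $R_{s_k}$ minimizes $D(\cdot\|P)+sI(\cdot)$ and so equals $R_s$.
Both terms are lower semicontinuous and their sum converges, so $I(R_{s_k})\to I(R_s)$.
As $s\to0$, we have $D(R_s\|P)\le sI(P)\to0$, and hence $I(R_s)\to I(P)$.
Thus $I(R_s)$ takes every value in $[r_{\mathrm c},I(P))$.

For \eqref{eq:finite}, let the test output $0$ exactly when $\prod_kK(X_k,Y_k)\ge e^{nr}Z_n(K)$.
Markov's inequality over the permutations shows that it satisfies the constraint.
When it outputs $1$, \eqref{eq:tilt} gives $dP^n/dR^n\le e^{-n\Ex}Z_n(K)^s$.
By Jensen's inequality, its type~I error is at most
\[
e^{-n\Ex}\bigl(\E_RZ_n(K)\bigr)^s=e^{-n\Ex}\bigl(\E_Q[Z_n(K)^2]\bigr)^s,
\]
and \eqref{eq:second} applies.

b) Let $R$ be any minimizer.
By \eqref{eq:K}, the function $\log(K(x,\cdot)/K(x',\cdot))$ has oscillation at most $4\alpha$.
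Join the two corresponding conditional laws of $Y$ by an exponential family with parameter in $[0,1]$.
Along it, the derivative of the probability of an event is a covariance of size at most $\frac12\cdot\frac{4\alpha}2$.
The two laws are therefore within $\alpha$ in total variation.
Hence the integral operator $K$ contracts oscillations by the factor $\alpha$, and so does its adjoint.
Applied to the bounded singular functions, this gives $\rho_1\le\alpha<1/s$.
Thus $\lambda_j\le1+\rho_1<1+1/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Suppose that no such $R$ exists.
By Lemma~\ref{lma:quantize} and the remark after it, the same is true for the PMF $P^{\set G}$ on some grid.
Quantization maps products to products, so the finite-alphabet result \cite[Theorem~1]{LP} provides the tests.

Conversely, suppose that such an $R$ exists, and fix a sequence of tests.
If $R^n[T_n=1]\ge\frac12$ for infinitely many $n$, then the law of large numbers for $\log(dR/dP)$ gives $P^n[T_n=1]\ge e^{-n(\Ex_{\mathsf P}+o(1))}$ along these $n$.
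Otherwise, the same argument gives $(R_X\times R_Y)^n[T_n=0]\ge e^{-n(\Ex_{\mathsf Q}+o(1))}$.
In both cases the pair is not achieved.
\end{proof}

\section{An Example with Infinitely Many Factors}
\label{sec:example}

\begin{Example}
Let $\set X$ and $\set Y$ be the circle, and let $P$ have a density proportional to $e^{\beta\cos(x-y)}$, where $0<\beta\le1$.
For $0<t<\beta$, put
\[
b_k(t)\triangleq\frac1{2\pi}\int_0^{2\pi}\cos(kx)\,e^{t\cos x}\,dx,\qquad m_k\triangleq\frac{b_k(t)}{b_0(t)},\qquad s\triangleq\frac\beta t-1.
\]
The rate $r=tm_1-\log b_0(t)$ runs through $(0,I(P))$ as $t$ runs through $(0,\beta)$, and
\[
\err_n(r)=(1+o(1))\,\frac{e^{-n\Ex}}{s\,(2\pi nV)^{(1+s)/2}}\prod_{k=1}^\infty\frac1{(1+m_k)^s(1-sm_k)},
\]
where $\Ex=(t-\beta)m_1+\log(b_0(\beta)/b_0(t))$ and $V=t^2\bigl(\frac{1+m_2}2-m_1^2\bigr)$.
\end{Example}

To verify this, note that $P$ is nonlattice and that its cross-ratios are at most $e^{4\beta}$.
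By Theorem~\ref{thm:regular}, every rate is regular, so there are finitely many minimizers.
Joint rotations permute them, and the circle group has no nontrivial finite quotient.
Every minimizer is therefore rotation invariant and has uniform marginals, so there is only one.
By \eqref{eq:K}, $K=e^{t\cos(x-y)}/b_0(t)$ with $t=\alpha\beta$.
Here $\E_R[L|X]=\E_R[L|Y]=0$, so $\Lambda=\Sigma$.
Its eigenvalues are $1\pm m_k$ for $k\ge1$, each with multiplicity two, and \eqref{eq:main} gives the formula.

The same family shows that irregular rates occur.
Let $\beta>2$.
At a regular rate, the argument just given would still identify the minimizer, and regularity would require $sm_1<1$.
But $sm_1\to\beta/2>1$ as $t\to0$.
All sufficiently small rates are thus irregular, and part~c) of Theorem~\ref{thm:main} applies to them.

\appendix

\begin{proof}[Proof of Lemma~\ref{lma:permanent}]
Let $c_n$ be the supremum of $\per A/(n!\capa A)$ over the $n\times n$ matrices in question.
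Scaling rows and columns changes neither this ratio nor the cross-ratios.
By Sinkhorn's theorem \cite{Sinkhorn}, we may therefore assume that all row and column means of $A$ equal one.
Then $\capa A=1$ by Jensen's inequality.
Averaging the cross-ratio bounds over $k'$ and $l'$ gives $1/\kappa\le A_{kl}\le\kappa$, so $c_n$ is finite.
We show that $c_n\le(1+C/n^2)\,c_{n-1}$, where all constants depend only on $\kappa$.

In this proof, let $R$ be the PMF $A/n^2$ on $\{1,\dots,n\}^2$, let $Q$ be uniform, and define $\set H$ and $\Sigma$ as in the proof of Lemma~\ref{lma:minimizers}.
Then $\|\Sigma-\Id\|\le1-1/\kappa$.
Let $A^{kl}$ be $A$ with row $k$ and column $l$ deleted.
Expanding the permanent along a row and averaging over the rows gives
\begin{equation}
\frac{\per A}{n!}=\sum_{k,l}R(k,l)\,\frac{\per A^{kl}}{(n-1)!}\le c_{n-1}\sum_{k,l}R(k,l)\capa A^{kl}.\label{eq:expand}
\end{equation}
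Put $B_{xy}\triangleq A_{xy}-1$, fix $(k,l)$, and define
\[
b(x,y)\triangleq B_{xl}+B_{ky},\qquad h\triangleq\Sigma^{-1}b,\qquad q_{kl}\triangleq\langle b,h\rangle=\E_R[h^2].
\]
The function $b$ lies in $\set H$, and $\langle b,e\rangle=((\Sigma-\Id)e)(k,l)$ for every $e\in\set H$.
Since $h=b-(\Sigma-\Id)h$ and $\|h\|\le\kappa\|b\|$, we have $|h|\le C$.

The sum of $A_{xy}e^{h(x,y)/n}$ over all entries is $n^2+q_{kl}/2+O(1/n)$.
Its sum over row $k$ and its sum over column $l$ add up to $2n+h(k,l)+q_{kl}+O(1/n)$.
The entry $(k,l)$ equals $A_{kl}+O(1/n)$.
The sum over the entries of $A^{kl}$ is therefore
\[
(n-1)^2+B_{kl}-q_{kl}/2-h(k,l)+O(1/n).
\]
Use the two mean-zero components of $h/n$ as $f$ and $g$ in the definition of $\capa A^{kl}$.
Their total over the remaining rows and columns is $-h(k,l)/n$, so
\begin{equation}
\capa A^{kl}\le1+\frac{B_{kl}-q_{kl}/2}n+O(n^{-2}).\label{eq:minor}
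\end{equation}

The term of order $1/n$ has mean zero under $R$.
To see this, let $e$ run through an orthonormal eigenbasis of $\Sigma-\Id$, with eigenvalues $\theta_e$.
Then
\[
q_{kl}=\sum_e\frac{\theta_e^2\,e(k,l)^2}{1+\theta_e},\qquad\E_R[e^2]=1+\theta_e,
\]
and hence $\E_R[q]=\sum_e\theta_e^2=2\,\E_Q[B^2]=2\,\E_R[B]$.
Substituting \eqref{eq:minor} into \eqref{eq:expand} gives $c_n\le(1+C/n^2)c_{n-1}$, so the sequence $c_n$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:moments}]
The function $a\triangleq\int A(\cdot,y)\,d\Delta_Y(y)$ is the mean of $n$ centered IID vectors in $L^2(Q_X)$.
They have norm at most $2b$ and second moment at most $\epsilon^2$.
With $\varphi(z)\triangleq(1+z)\log(1+z)-z$, Bennett's inequality for Hilbert spaces \cite[Theorem~3.4]{Pinelis} states that
\[
Q^n[\|a\|\ge x]\le2\exp\Bigl(-\frac{n\epsilon^2}{4b^2}\,\varphi\Bigl(\frac{2bx}{\epsilon^2}\Bigr)\Bigr).
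\]
Only $x\le2b$ matters, and $\varphi(z)/z^2$ is decreasing.
The right side is thus at most $2e^{-M_\epsilon nx^2}$, where $M_\epsilon\triangleq\epsilon^2\varphi(4b^2/\epsilon^2)/(16b^4)\to\infty$ as $\epsilon\to0$.
So any prescribed exponential moment of $n\|a\|^2$ is bounded in $n$ once $\epsilon$ is small.
The same holds with $X$ and $Y$ exchanged.

Given the $Y_k$, the variable $n\Delta(A)=\sum_k(a(X_k)-\int a\,dQ_X)$ is a sum of centered IID terms, each bounded by $4b$ and of variance at most $\|a\|^2$.
Hence
\[
\E_Q\,e^{\pm3Mn\Delta(A)}\le\E_Q\,e^{C(M,b)\,n\|a\|^2}.
\]
H\"older's inequality combines the three terms of $W(A)$.
The last claim follows because $W(tA)\ge t^2W(A)$ for $0<t\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:spread}]
Call $(x,x',y,y')$ \emph{good} if $|L(x,y)+L(x',y')-L(x,y')-L(x',y)|\ge c_1$.
Since $L$ is not additive, we can choose $c_1>0$ so that the good quadruples have probability $2c_2>0$ under $Q_X^2\times Q_Y^2$.
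By the bounded-differences inequality, outside an event of exponentially small probability, $(X_k,X_{k'},Y_l,Y_{l'})$ is good for at least $c_2n^4$ index quadruples.
Fix a sample with this property.

Independently of $\sigma$, draw $\lfloor c_2n/16\rfloor$ disjoint pairs of rows $(k,k')$ uniformly at random, one after another, and reveal $\sigma(k)$ and $\sigma(k')$ each time.
At every stage, at least $c_2n^4/2$ good index quadruples involve only unused rows and columns.
Exchanging two columns changes the weight of a permutation by a bounded factor.
Given what has been revealed, a new row is therefore matched to any specified unused column with probability at least $c/n$.
Each stage thus produces a good quadruple with conditional probability at least $c$.
Except with exponentially small probability, at least $cn$ of the pairs are good.

Now condition on the row pairs and on $\sigma$ up to swaps within these pairs.
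Swaps do not affect goodness.
Because the weight factorizes, the swaps are conditionally independent, with probabilities bounded away from zero and one.
Hence $\xi_\sigma$ is conditionally a constant plus a sum of independent bounded variables with total variance at least $cn$.
The Berry--Esseen theorem bounds the probability of any unit interval by $C/\sqrt n$.
\end{proof}

\end{document}
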